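# Sharp limits on the advantage of partial least squares over principal components regression for in-sample prediction

Claude

*Autonomous unpublished manuscript*

**Summary.** Partial least squares (PLS) regression uses the response to choose its factors, and is therefore often expected to succeed where principal components regression (PCR) fails. We determine how large its advantage can be in the linear model with normal errors and distinct eigenvalues, when both methods are optimally tuned and judged by in-sample prediction error. For every such design and every coefficient vector, the error of PCR as a fraction of the signal is at most a constant times the square root of the corresponding fraction for PLS. For Gaussian designs of any dimension and covariance, with errors measured against the noise, a bound with exponent 2/3 holds in probability. Neither exponent can be improved. For a convex scree plot the exponent is 1. The Gaussian result extends to out-of-sample prediction when there are at least twice as many observations as variables, but not in general.

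*Keywords:* Conjugate gradients; Partial least squares; Principal components; Random design; Shrinkage

## 1. Introduction

Principal components regression (PCR) and partial least squares (PLS) regression both replace a large set of collinear variables by a few factors. PCR takes the directions of greatest variance, whether or not they are related to the response. PLS takes the response into account, and the usual argument in its favour is that it can pass over irrelevant directions of large variance to reach relevant directions of small variance. Finocchio and Krivobokova (2023) gave a recent formulation of this view.

For equal numbers of factors PLS fits the data more closely than PCR (de Jong, 1993), and Babii *et al.* (2024) obtained a similar comparison of regularization biases. The position is less clear when each method may choose its own number of factors. The simulations of Frank and Friedman (1993) showed little difference, and the asymptotic calculations of Helland and Almøy (1994) showed that either method can win. Upper bounds on the risk of PLS are available (Hucker and Reiß, 2024; Hucker *et al.*, 2025), but limiting its advantage requires lower bounds.

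Such limits are known for linear methods. Dhillon *et al.* (2013) proved that PCR is within a constant factor of ridge regression. Kim *et al.* (2026) proved the same for all monotone shrinkage rules, out of sample, under Gaussian designs with bounded signal-to-noise ratio. These results do not apply to PLS. Its shrinkage factors depend on the response and, as Butler and Denham (2000) proved, they oscillate about 1. They can even return to 0 at large eigenvalues, which is just what passing over irrelevant directions requires.

In this paper we find what the oscillation can achieve. We assume normal errors and distinct eigenvalues. Let $\rho_{\rm PCR}$ and $\rho_{\rm PLS}$ be the optimally tuned risks for estimating the mean $X\beta$ of $n$ responses with error variance $\sigma^2$. We prove that

$$\frac{\rho_{\rm PCR}}{|X\beta|^2}\leqslant C\left(\frac{\rho_{\rm PLS}}{|X\beta|^2}\right)^{1/2}$$

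for every such design, with an absolute constant $C$. Thus PLS can recover almost all of the signal only when PCR can. The reason is that shrinkage at large eigenvalues must be paid for by expansion elsewhere.

When the rows of $X$ are independent Gaussian vectors, sampling also leaks signal into the directions which PLS would suppress. We show that a rate $r_n$ in probability for $\rho_{\rm PLS}/(n\sigma^2)$ then implies the rate $r_n^{2/3}$ for $\rho_{\rm PCR}/(n\sigma^2)$, with no condition on the dimension, the covariance or $\beta$. Finally, we show that PLS can gain a large factor only if the eigenvalues are clustered. Two examples show that the exponents are sharp, that the two methods cannot be interchanged in these bounds and that out-of-sample prediction behaves differently in very high dimensions.

## 2. Shrinkage functions and risks

Let $Y=X\beta+\varepsilon$, where $X$ is $n\times p$ of rank $m$ and $\varepsilon\sim N(0,\sigma^2I)$. Centred data reduce to this form with $n-1$ in place of $n$. We assume throughout that the positive eigenvalues $\lambda_1>\dots>\lambda_m$ of $K=XX'$ are distinct. With unit eigenvectors $v_j$, put

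$$y_j=v_j'Y=\mu_j+\sigma\xi_j,\qquad \mu_j=v_j'X\beta .$$

The $\xi_j$ are independent $N(0,1)$ variables, and we choose signs so that $\mu_j\geqslant0$.

The estimator with shrinkage function $f$ lies in the row space of $X$ and has $X\hat\beta=\sum f(\lambda_j)y_jv_j$. Its in-sample prediction error is

$$|X(\hat\beta-\beta)|^2=\sum_{j=1}^m\Delta_j^2,\qquad \Delta_j=f(\lambda_j)\sigma\xi_j-\{1-f(\lambda_j)\}\mu_j. \tag{1}$$

PCR with $l$ components has $f(\lambda_j)=1$ for $j\leqslant l$ and $f(\lambda_j)=0$ otherwise. PLS with $k$ factors has $f=f_k=1-g_k$, where $g_k$ minimizes $\sum g(\lambda_j)^2y_j^2$ over polynomials of degree at most $k$ with $g(0)=1$. Hence

$$\sum_{j=1}^m q(\lambda_j)\,g_k(\lambda_j)\,y_j^2=0\qquad\text{whenever }\deg q\leqslant k\text{ and }q(0)=0. \tag{2}$$

Almost surely no $y_j$ vanishes. For $1\leqslant k<m$, Butler and Denham (2000), proof of theorem 1, then showed that $g_k$ has $k$ distinct roots in $(\lambda_m,\lambda_1)$. For $k=m$ the roots are the eigenvalues. Thus

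$$g_k(\lambda)=\prod_{i=1}^k(1-\lambda/a_i),\qquad \lambda_m\leqslant a_1<\dots<a_k\leqslant\lambda_1, \tag{3}$$

and we set $a_{k+1}=\infty$. On $[0,a_1]$ the function $f_k$ increases from 0 to 1. Let $\theta$ be the point there at which it equals $\frac12$, with $\theta=\infty$ if $k=0$.

Writing $\ell_k$ for the loss (1) of $k$-factor PLS, define

$$\rho_0=|X\beta|^2,\qquad \rho_{\rm PCR}=\min_{0\leqslant l\leqslant m}\Big(l\sigma^2+\sum_{j>l}\mu_j^2\Big),\qquad \rho_{\rm PLS}=E\Big(\min_{0\leqslant k\leqslant m}\ell_k\Big),$$

where the expectation is over $\varepsilon$ for fixed $X$. The minimum in $\rho_{\rm PLS}$ is inside the expectation, so our lower bounds cover cross-validation and every other way of choosing $k$. Note that $\rho_{\rm PCR}\leqslant\min(\rho_0,m\sigma^2)$.

The letters $c$ and $C$ denote positive absolute constants which may change from line to line. A subscript $\delta$ indicates dependence on $\delta$ only. In lemmas and proofs we take $\sigma=1$.

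## 3. Comparison of the two methods

### 3.1. Arbitrary designs

**Theorem 1.** For every design with distinct positive eigenvalues, and all $\beta$ and $\sigma$,

$$\rho_{\rm PCR}^2\leqslant C\rho_0\,\rho_{\rm PLS}.$$

The proof rests on the following lemma. It says that, above the first root, expansion outweighs shrinkage even when distant eigenvalues are discounted. The argument develops Nemirovskii's (1986) device of dividing $g_k$ by its first linear factor.

**Lemma 1.** If $k\geqslant2$ and $x\geqslant a_2$, then

$$\sum_{j:\,\lambda_j>a_1}\frac{x}{x+\lambda_j}\,g_k(\lambda_j)\,y_j^2\leqslant0 .$$

*Proof.* Write $g=g_k$, $\psi(\lambda)=x/(x+\lambda)$ and $h(\lambda)=\prod_{i\geqslant2}(1-\lambda/a_i)$. Consider

$$q(\lambda)=\frac{x+\lambda g(\lambda)/g(-x)}{x+\lambda}-h(\lambda).$$

The numerator vanishes at $-x$, so $q$ is a polynomial of degree at most $k$, and $q(0)=0$. Since $g(-x)>0$, we have $qg\geqslant(\psi-h)g$ on $[0,\infty)$.

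On $[0,a_1]$ we have $g\geqslant0$ and $h\leqslant1-\lambda/a_2\leqslant1-\lambda/x\leqslant\psi$, so $qg\geqslant0$. Beyond $a_1$ we have $hg=(1-\lambda/a_1)h^2\leqslant0$, so $qg\geqslant\psi g$. Now apply equation (2). □

The next two lemmas deal with the dependence of $f_k$ on the errors.

**Lemma 2.** Let $1\leqslant r\leqslant m$. With probability at least 0.99, $\ell_k\geqslant cr$ for all $k\geqslant r$.

*Proof.* We use two facts about a non-zero polynomial $Q$ of degree $d$ in independent normal variables. They are $EQ^4\leqslant9^d(EQ^2)^2$ (Janson (1997), theorem 5.10) and $P(|Q|\leqslant tE|Q|)\leqslant Cd\,t^{1/d}$ (Carbery and Wright (2001), theorem 8).

Let $\kappa_j^2=1+\mu_j^2$ and $\zeta_j=\xi_jy_j/\kappa_j$. Let $\Pi$ be the orthogonal projection onto the $r$-dimensional space of vectors $(\kappa_jq(\lambda_j))_j$ with $\deg q\leqslant r$ and $q(0)=0$. Put $Q=|\Pi\zeta|^2$. The $\zeta_j$ are independent with variances at least 1, so $EQ\geqslant r$.

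Choose $q$ with $\kappa_jq(\lambda_j)=(\Pi\zeta)_j$. As $\Delta_j=\xi_j-g_k(\lambda_j)y_j$, equation (2) gives $\sum\Delta_jq(\lambda_j)y_j=Q$ for all $k\geqslant r$. Therefore $\ell_k\geqslant Q^2/D$, where $D=\sum(\Pi\zeta)_j^2y_j^2/\kappa_j^2$.

Since $Ey_j^4\leqslant3\kappa_j^4$, the first fact and the Cauchy–Schwarz inequality give $ED\leqslant16EQ$. By the second fact and Markov's inequality, $Q\geqslant cEQ$ and $D\leqslant CEQ$ with probability at least 0.99. □

By equation (1),

$$|\Delta_j|\geqslant\min[1,\max\{|f(\lambda_j)|,\mu_j\}] \tag{4}$$

if $f(\lambda_j)\in[0,1]$ and $\xi_j\leqslant-1$, and also if $f(\lambda_j)\notin[0,1]$ and $\xi_j\geqslant1$.

**Lemma 3.** Fix $h_1,\dots,h_m\in[0,1]$. With probability at least 0.98, $\ell_k\geqslant c\sum h_j^2$ for every $k$ such that $\max\{|f_k(\lambda_j)|,\mu_j\}\geqslant h_j$ for all $j$.

*Proof.* The case $k=0$ is immediate. Form $N\geqslant\lfloor\sum h_j^2/(B+1)\rfloor$ disjoint blocks of consecutive indices, in each of which the $h_j^2$ total between $B$ and $B+1$. Call a block balanced if its indices with $\xi_j\geqslant1$ contribute at least 1 to this total, and so do those with $\xi_j\leqslant-1$. For a large absolute constant $B$, Chebyshev's inequality shows that each block is balanced with probability at least 0.999. So at least half are balanced with probability at least 0.99.

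The polynomial $f_k$ has at most $k$ monotone pieces, so $\{\lambda:0\leqslant f_k(\lambda)\leqslant1\}$ is a union of at most $k$ intervals. At most $2k$ blocks contain eigenvalues both inside and outside this set. By inequality (4), every other balanced block contributes at least 1 to $\ell_k$. Hence $\ell_k\geqslant N/4$ for $1\leqslant k\leqslant N/8$. For larger $k$ use lemma 2 with $r=\lfloor N/8\rfloor+1$. □

Taking $h_j=\min(\mu_j,1)$ gives

$$\rho_{\rm PLS}\geqslant c\sum_{j=1}^m\min(\mu_j^2,1)\geqslant c\min(\rho_{\rm PCR},1). \tag{5}$$

For an index $J$, put $\psi_j=\lambda_J/(\lambda_J+\lambda_j)$ and $T_J=\sum\psi_j^2\mu_j^2$. This measures the signal near and below $\lambda_J$.

**Lemma 4.** Suppose that $\rho_{\rm PCR}\geqslant6J$ for an integer $J\geqslant1$. Then $\rho_{\rm PLS}\geqslant c\min(J,J^2/T_J)$. If also $\lambda_J\leqslant\frac32\lambda_m$, then $\rho_{\rm PLS}\geqslant cJ$.

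*Proof.* The hypothesis implies that $6J\leqslant m$ and $\sum_{j>3J}\mu_j^2\geqslant3J$. Every $k$ falls under one of four cases.

(a) *$\theta\geqslant\lambda_{3J}$.* Then $0\leqslant f_k(\lambda_j)\leqslant\frac12$ for $j>3J$, so $\ell_k\geqslant\frac14\sum_{j>3J}\mu_j^2\,1(\xi_j\leqslant0)$. By symmetry this is at least $3J/8$ with probability at least $\frac12$.

(b) *$\theta<\lambda_{3J}$ and $a_1\geqslant\lambda_{2J}$.* Then $f_k(\lambda_j)\geqslant\frac12$ for $2J<j\leqslant3J$, and lemma 3 gives $\ell_k\geqslant cJ$.

(c) *$a_1<\lambda_{2J}$, and either $a_2>\lambda_J$ or $\lambda_J\leqslant\frac32\lambda_m$.* Let $J<j\leqslant2J$. Under the first alternative $f_k(\lambda_j)>1$. Under the second $a_1<\lambda_j\leqslant\frac32a_1$, so $|g_k(\lambda_j)|\leqslant\frac12$ by equation (3). Again lemma 3 gives $\ell_k\geqslant cJ$.

(d) *$a_1<\lambda_{2J}$, $a_2\leqslant\lambda_J$ and $\lambda_J>\frac32\lambda_m$.* Let $M\geqslant2J$ be the number of eigenvalues above $a_1$. Lemma 1 with $x=\lambda_J$ says that $\sum_{j\leqslant M}\psi_j(\xi_j-\Delta_j)(\mu_j+\xi_j)\leqslant0$. Using $\xi_j\Delta_j\leqslant(\xi_j^2+\Delta_j^2)/2$, we obtain

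$$\tfrac12\sum_{j\leqslant M}\psi_j\xi_j^2\leqslant(T_J\ell_k)^{1/2}+\tfrac12\ell_k+\max_{M'}\Big|\sum_{j\leqslant M'}\psi_j\mu_j\xi_j\Big| .$$

The left-hand side is at least $\frac14\sum_{J<j\leqslant2J}\xi_j^2$. Each of the following events has probability at least 0.99: this sum is at least $cJ$; the maximum is at most $10T_J^{1/2}$, by Kolmogorov's inequality; and $\ell_k\geqslant c$ for all $k\geqslant1$, by lemma 2. Together they give $cJ\leqslant C(T_J\ell_k)^{1/2}+\ell_k$, so $\ell_k\geqslant c\min(J,J^2/T_J)$.

None of the events used depends on $k$, and they hold together with probability at least 0.4. Case (d) does not arise when $\lambda_J\leqslant\frac32\lambda_m$. □

*Proof of theorem 1.* If $\rho_{\rm PCR}<6$, use inequality (5) and $\rho_{\rm PCR}\leqslant\rho_0$. Otherwise take $J=\lfloor\rho_{\rm PCR}/6\rfloor$ in lemma 4. Both $J$ and $T_J$ are at most $\rho_0$, so $\rho_{\rm PLS}\geqslant cJ^2/\rho_0$. □

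**Corollary 1.** Along any sequence of such problems, $\rho_{\rm PLS}/\rho_0\to0$ implies that $\rho_{\rm PCR}/\rho_0\to0$.

### 3.2. Gaussian designs

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$, and let $\beta$ be fixed. The positive eigenvalues are almost surely distinct, and the risks are random through $X$.

**Theorem 2.** For each $\delta>0$ there is a constant $C_\delta$ such that, for all $n$, $p$, $\Sigma$, $\beta$, $\sigma$ and $r>0$,

$$P\left(\frac{\rho_{\rm PLS}}{n\sigma^2}\leqslant r\quad\text{and}\quad\frac{\rho_{\rm PCR}}{n\sigma^2}>C_\delta\,r^{2/3}\right)\leqslant\delta .$$

By lemma 4, a large gain for PLS needs a large $T_J$. The next lemma shows that a share of order $1/n$ of this signal then leaks into each of many leading components.

**Lemma 5.** For each $\delta>0$ there are constants $J_\delta\geqslant1$ and $c_\delta>0$ with the following property. If $J_\delta\leqslant J\leqslant m/6$ then, with probability at least $1-\delta$, either $\lambda_J\leqslant\frac32\lambda_m$ or at least half of $\mu_1^2,\dots,\mu_J^2$ are at least $c_\delta T_J/n$.

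*Proof.* We may take $\Sigma={\rm diag}(s_1,\dots,s_p)$ with $s_1\geqslant\dots\geqslant s_p>0$, and $\beta\neq0$. Then $X=Z\Sigma^{1/2}$, where $Z$ has independent $N(0,I_n)$ columns $z_r$. For a set $A$ of columns write $K_A=\sum_{r\in A}s_rz_rz_r'$. By interlacing, $\lambda_j\leqslant\|K_{\geqslant j}\|$.

We use two standard bounds. For weights $w_r\geqslant0$ and $t\geqslant n$, with probability at least $1-2e^{-t}$,

$$\Big\|\sum w_r(z_rz_r'-I)\Big\|\leqslant C\Big\{\Big(t\sum w_r^2\Big)^{1/2}+t\max w_r\Big\}. \tag{6}$$

This is Bernstein's inequality applied on a $\frac14$-net of the sphere; see Bartlett *et al.* (2020). Also, for $J\leqslant n$, the singular values of an $n\times J$ standard normal matrix lie within $J^{1/2}+t$ of $n^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001), theorem II.13).

*Step 1: the small eigenvalues.* Let $\phi=\sum_{r\geqslant J}s_r$. Suppose that $\phi>C_0ns_J$, with $C_0$ a large absolute constant. Then $m=n$, and inequality (6) gives $\|K_{\geqslant J}-\phi I\|\leqslant\phi/5$ with probability at least $1-2e^{-n}$. In that event $\lambda_J\leqslant\frac32\lambda_m$, as required.

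From now on we assume that $\phi\leqslant C_0ns_J$. It follows that $\sum_{r\geqslant j}s_r\leqslant Cns_j$ for all $j\leqslant J$.

Let $H=\{r:s_r\geqslant c_0s_J\}$, with $c_0$ a small absolute constant, so that $|H|\leqslant Cn$. There is an event $\mathcal E$, of probability at least $1-Ce^{-cn}$, on which

- $\|K_{\geqslant J}\|\leqslant x$, where $x=C_1ns_J$ for an absolute constant $C_1$,
- the first $J$ columns of $Z$ have smallest singular value at least $n^{1/2}/4$, and
- $K-K_H$ is within $ns_J/64$ of a multiple of $I$ in operator norm.

The last property follows from inequality (6), because $\sum_{r\notin H}s_r^2\leqslant c_0C_0ns_J^2$. On $\mathcal E$ the $j$th eigenvalue of $K_H$ is at least $ns_j/16$ for $j\leqslant J$. Weyl's inequality then gives

$$v_j'K_Hv_j\geqslant\lambda_j-\|K-K_H\|\geqslant ns_j/32,\qquad j\leqslant J. \tag{7}$$

*Step 2: the size of $T_J$.* Define the non-increasing sequence

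$$\gamma_j^2=\sum_r\min(s_r,s_j^2/s_r)\beta_r^2 .$$

On $\mathcal E$ we have $T_J\leqslant x^2|(K+xI)^{-1}X\beta|^2$. Changing the sign of a column alters neither $K$ nor $\mathcal E$, so cross-terms vanish in expectation and

$$E(T_J1_{\mathcal E})\leqslant\sum_rs_r\beta_r^2\,E\{x^2|(K+xI)^{-1}z_r|^21_{\mathcal E}\}.$$

Each expectation on the right is at most $n$.

For $r<J$ we improve this by deleting a column, as in Bartlett *et al.* (2020). Put $B=(K-s_rz_rz_r'+xI)^{-1}$. Then $(K+xI)^{-1}z_r=Bz_r/(1+s_rz_r'Bz_r)$ and $|Bz_r|^2\leqslant z_r'Bz_r/x$, so

$$x^2|(K+xI)^{-1}z_r|^2\leqslant x/(s_r^2\,z_r'Bz_r).$$

When $\|K_{\geqslant J}\|\leqslant x$, at least $n-J$ eigenvalues of $B$ are at least $1/(2x)$. Conditionally on the other columns, $2x\,z_r'Bz_r$ is then at least a $\chi^2_{n-J}$ variable. So the expectation is at most $Cns_J^2/s_r^2$, and

$$E(T_J1_{\mathcal E})\leqslant Cn\gamma_J^2. \tag{8}$$

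*Step 3: rotations which preserve $K$.* Fix $j\leqslant J$, and rescale $X$ and $\beta$ so that $s_j=\gamma_j=1$. Let $v=\pm v_j$, with the sign determined by $K$ alone. Put $F=v'X\beta$, so that $|F|=\mu_j$.

Let $b$ have entries $\min(s_r,1/s_r)\beta_r$. Then $b'\beta=1$, and $|b|$, $|\Sigma^{1/2}b|$ and $|\Sigma^{-1/2}b|$ are all at most 1. Let $P_H$ project onto the co-ordinates in $H$, and put

$$d_1=n^{-1/2}P_HX'v,\qquad d_2=b,\qquad d_3=P_Hb.$$

Let $e_r$ be the $r$th co-ordinate vector and let $L_r$ denote differentiation along the vector field $X\mapsto X(e_rb'-be_r')$. Its flow multiplies $X$ on the right by a rotation, so it preserves Lebesgue measure, $K$ and $v$. Define $W=n^{-1}\sum_{r\in H}(v'Xe_r)L_r$. Then

$$WX=n^{-1/2}X(d_1d_2'-d_2d_1'),\qquad Wd_1=n^{-1}\{(v'Xd_1)d_3-(v'Xd_2)d_1\}. \tag{9}$$

The density of $X$ is proportional to $e^{-\Phi}$, where $\Phi=\frac12{\rm tr}(X\Sigma^{-1}X')$. Integrating by parts along each flow gives

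$$E(WG)=E(GS),\qquad S=W\Phi-n^{-1}v'X(d_3-|H|d_2), \tag{10}$$

whenever $G$ is a Lipschitz function of a polynomial in $X$ and $v$. In particular $ES^2=E(WS)$.

We claim that $ES^2\leqslant C$. In this step $O(1)$ denotes a variable each of whose moments is bounded by an absolute constant. For $i=1,2,3$, the four quantities

$$|d_i|,\qquad|\Sigma^{-1/2}d_i|,\qquad n^{-1/2}|Xd_i|,\qquad n^{-1/2}|X\Sigma^{-1}d_i|$$

are $O(1)$. This is clear for the non-random vectors $d_2$ and $d_3$. For $d_1$ they are at most $(\lambda_j/n)^{1/2}$, $n^{-1/2}\|ZP_H\|$, $2\|K_{\geqslant j}\|/n$ and $\|ZP_H\|^2/n$ respectively, and inequality (6) applies.

By equations (9), $WX$ and $(WX)\Sigma^{-1/2}$ therefore have Frobenius norms $O(1)$, and $W^2X=n^{-1}\sum_{i,l}O(1)\,Xd_id_l'$. Hence

$$W^2\Phi=\|(WX)\Sigma^{-1/2}\|_F^2+n^{-1}\sum_{i,l}O(1)\,(Xd_i)'(X\Sigma^{-1}d_l)=O(1).$$

The remaining term of $WS$ is $-n^{-1}v'(WX)(d_3-|H|d_2)$, which is $O(1)$ because $|H|\leqslant Cn$. This proves the claim.

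*Step 4: small values of $\mu_j$.* With $\omega=X(I-P_H)\beta$, equations (9) give

$$WF=n^{-1}v'K_Hv-n^{-1}(v'Xb)(F-v'\omega).$$

Take $G$ in equation (10) to be $F$ truncated at $\pm t$. Since $E|Xb|^2\leqslant n$,

$$E\{1(|F|<t)\,v'K_Hv/n\}\leqslant Ct+\{E(v'\omega)^2/n\}^{1/2}.$$

Returning to the original scale, and using inequality (7) and $\gamma_j\geqslant\gamma_J$, we find that

$$P(\mu_j<t\gamma_J,\ \mathcal E)\leqslant Ct+C\{E(v_j'\omega)^2/(n\gamma_J^2)\}^{1/2}.$$

Now $\sum_jE(v_j'\omega)^2\leqslant E|\omega|^2\leqslant n\gamma_J^2$. So the average of these probabilities over $j\leqslant J$ is at most $C(t+J^{-1/2})$.

Choose $t$ small and $J_\delta$ large in terms of $\delta$, and recall that $n\geqslant6J$. Markov's inequality, applied to this average and to inequality (8), shows that with probability at least $1-\delta$ we have $T_J\leqslant C_\delta n\gamma_J^2$ and $\mu_j\geqslant t\gamma_J$ for at least half of the $j\leqslant J$. □

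*Proof of theorem 2.* Put $R=C_\delta r^{2/3}n$. We may suppose that $R<m\leqslant n$, as otherwise the event is empty. It suffices to show that, outside an event of probability $\delta$, the inequality $\rho_{\rm PCR}>R$ implies $\rho_{\rm PLS}\geqslant c_\delta R^{3/2}n^{-1/2}$. The right-hand side equals $c_\delta C_\delta^{3/2}rn$, which exceeds $rn$ for large $C_\delta$.

If $\lfloor R/6\rfloor<J_\delta$, the implication follows from inequality (5) and $R\leqslant n$. Otherwise apply lemma 5 with $J=\lfloor R/6\rfloor$. Under its first alternative, lemma 4 gives $\rho_{\rm PLS}\geqslant cJ$. Under its second, lemma 4 and inequality (5) give

$$\rho_{\rm PLS}\geqslant c\min(J,J^2/T_J),\qquad\rho_{\rm PLS}\geqslant c_\delta\min(J,JT_J/n).$$

If either minimum equals $J$ we have finished, since $J\leqslant n$. If not, the geometric mean of the two bounds is $c_\delta J^{3/2}n^{-1/2}$. □

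**Corollary 2.** Along any sequence of Gaussian designs, and for any constants $r_n>0$, if $\rho_{\rm PLS}/(n\sigma^2)=O_P(r_n)$ then $\rho_{\rm PCR}/(n\sigma^2)=O_P(r_n^{2/3})$.

**Corollary 3.** If $p\leqslant n/2$, theorem 2 and corollary 2 remain true when both risks are defined by the out-of-sample loss $n(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$.

Corollary 3 holds because, with probability at least $1-\delta$, all singular values of $Z$ are within a factor $C_\delta$ of $n^{1/2}$. This follows from the singular value bound for large $n$, and only finitely many pairs $(n,p)$ remain. The two losses are then comparable for all estimators simultaneously.

### 3.3. Designs without clusters

We return to fixed designs. Let $N(A)$ be the number of eigenvalues in a set $A$, and define the clustering index

$$L=\sup\left\{\frac{N([x,x+w])}{1+N([x-w,x))}:\ w\geqslant0,\ x-w\geqslant\lambda_m\right\}.$$

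Thus $1\leqslant L\leqslant m$, and $L$ is large only if some interval holds many more eigenvalues than the interval of equal length just below it.

**Theorem 3.** For every design with distinct positive eigenvalues, and all $\beta$ and $\sigma$,

$$\rho_{\rm PCR}\leqslant CL\log(2L)\,\rho_{\rm PLS}.$$

*Proof.* By inequality (5) we may assume that $J=\lfloor\rho_{\rm PCR}/6\rfloor\geqslant1$. Case (a) of lemma 4 deals with $\theta\geqslant\lambda_{3J}$. So suppose that $M=N([\theta,\infty))\geqslant3J$.

Let $\epsilon=1/900$ and $\mathcal Z=\{\lambda>a_1:|f_k(\lambda)|\leqslant\epsilon\}$. This set lies in the intervals $(a_i,a_{i+1})$ with $i$ even, where $g_k>0$. On such an interval, equation (3) gives

$$(\log g_k)''(\lambda)\leqslant-(\lambda-a_i)^{-2}.$$

By concavity, $\mathcal Z$ has at most two components there. If $[x,x']$ is one of them, the second difference of $\log g_k$ at its end points and midpoint gives

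$$\frac{(x'-x)^2}{4(x'-a_i)^2}\leqslant2\log\Big(\frac{1+\epsilon}{1-\epsilon}\Big)\leqslant6\epsilon .$$

Hence $x'-x\leqslant(x'-a_i)/6$.

If the gap between two such components is no longer than the upper component, replace them by their convex hull. We have now covered $\mathcal Z$ by at most $k$ intervals $[x,x+w]$, each with $w\leqslant(x+w-a_i)/2$, i.e. $x-w\geqslant a_i$. The corresponding intervals $[x-w,x)$ are disjoint, avoid $\mathcal Z$ and lie above both $\theta$ and $\lambda_m$.

Let $G=\{j\leqslant M:|f_k(\lambda_j)|>\epsilon\}$. The definition of $L$ gives $M-|G|=N(\mathcal Z)\leqslant L(k+|G|)$. Therefore $|G|\geqslant M/(2L)-k$.

As $f_k$ has at most $k$ monotone pieces, $G$ splits into at most $3k$ runs of consecutive indices, on each of which $f_k$ stays in one of $(-\infty,-\epsilon)$, $(\epsilon,1]$ and $(1,\infty)$. Divide the indices into consecutive blocks of length $B=\lceil C\log(2L)\rceil$. At least $|G|/B-6k\geqslant M/(2LB)-7k$ blocks lie wholly within a run.

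Call a block bad unless it contains both a $\xi_j\geqslant1$ and a $\xi_j\leqslant-1$. Blocks are bad independently, with probability at most $2\times0.85^B\leqslant1/(400L)$. By the maximal inequality for running means, with probability at least 0.99 no initial sequence of blocks has a bad proportion above $1/(4L)$. Inequality (4) then gives

$$\ell_k\geqslant\epsilon^2\{M/(4LB)-7k\}.$$

This is at least $\epsilon^2J/(4LB)$ when $k\leqslant J/(14LB)$. For larger $k$, lemma 2 gives $\ell_k\geqslant cJ/(LB)$. All the events used hold together with probability at least 0.4. □

**Corollary 4.** If the scree plot is convex, i.e. $\lambda_j-\lambda_{j+1}$ is positive and non-increasing in $j$, then $\rho_{\rm PCR}\leqslant C\rho_{\rm PLS}$ for all $\beta$ and $\sigma$.

Indeed $L=1$ in this case. Suppose that $[x,x+w]$ contains $s\geqslant2$ eigenvalues, the lowest two being $d$ apart. Then $w\geqslant(s-1)d$ and all lower gaps are at most $d$, so $[x-w,x)$ contains at least $s-1$ eigenvalues. Both artificial designs of Butler and Denham (2000) are convex, and the published eigenvalues of their detergent data have $L=2$.

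## 4. Examples

Our first example shows that the exponents are sharp. It uses the fact that $1-(1-\lambda)(1-\lambda/2)$ vanishes at $\lambda=3$. The dependence of the error of PLS on the position of the irrelevant eigenvalues was studied by Helland and Almøy (1994).

Let $\sigma=1$, $m=N+2$ and $1/N\leqslant\eta\leqslant c$. Suppose that, up to a common factor, the eigenvalues are within $\eta$ of $3,\dots,3,2,1$. Suppose also that $\mu_{m-1}^2$ and $\mu_m^2$ are of order $N/\eta$, and that $\sum_{j\leqslant N}\mu_j^2\leqslant C\eta N$. Then

$$\rho_{\rm PCR}\geqslant cN,\qquad\rho_{\rm PLS}\leqslant C\eta N. \tag{11}$$

The first bound is clear. For the second, note that outside an event of probability $Ce^{-cN}$ we have $\sum_{j\leqslant N}y_j^2\leqslant CN$ and $y_i^2\geqslant cN/\eta$ for $i=m-1,m$. On the exceptional event take $k=m$, which contributes at most $C$ to the risk. Otherwise take $k=2$ and compare $g_2$ with

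$$g^*(\lambda)=(1-\lambda/\lambda_{m-1})(1-\lambda/\lambda_m).$$

This polynomial is $1+O(\eta)$ on the cluster near 3, so minimality gives $\sum g_2(\lambda_j)^2y_j^2\leqslant CN$.

For $i=m-1,m$, let $q_i$ be the quadratic which equals 1 at $\lambda_i$ and vanishes at 0 and at the other isolated eigenvalue. Equation (2) with $q=q_i$ and the Cauchy–Schwarz inequality give $|g_2(\lambda_i)|y_i^2\leqslant CN$. So $g_2(\lambda_i)=O(\eta)$ and $g_2(\lambda_i)^2y_i^2\leqslant C\eta N$. Since $g_2=g^*+\sum_ig_2(\lambda_i)q_i$, we have $f_2=O(\eta)$ on the cluster. Thus $\ell_2\leqslant2\xi_{m-1}^2+2\xi_m^2+C\eta N$, which proves the bound.

Here $\rho_0$ is of order $N/\eta$, so theorem 1 is attained up to a constant. With $\eta=1/N$, PLS gains a factor of order $m\geqslant L$, so theorem 3 is sharp apart from the logarithm.

For theorem 2, take $\Sigma={\rm diag}(3,\dots,3,2,1)$ with $p=N+2$ and $n^{1/3}\leqslant N\leqslant cn$. Let $\beta=(N/n)^{1/4}(0,\dots,0,1,1)'$. Inequality (6), with rows and columns exchanged, gives $\|X'X/n-\Sigma\|\leqslant\eta=C(N/n)^{1/2}$ with probability at least $1-2e^{-N}$. The eigenvalues and the three spectral projections then move by $O(\eta)$, so the conditions for inequalities (11) hold. Hence

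$$\rho_{\rm PCR}/n\geqslant cN/n,\qquad \rho_{\rm PLS}/n\leqslant C(N/n)^{3/2},$$

and the exponent $\frac23$ cannot be increased.

In our second example $p=n^2+1$, $\Sigma={\rm diag}\{1,1/(2n),\dots,1/(2n)\}$, $\beta=e_1$ and $\sigma^2=3$. By inequality (6),

$$K=z_1z_1'+\tfrac12nI+O_P(n^{1/2})$$

in operator norm. So, in probability, $\lambda_1/n\to\frac32$ and $\lambda_j/n\to\frac12$ uniformly in $j>1$. Also $\sum_{j>1}\mu_j^2=O_P(1)$, and therefore $\rho_{\rm PCR}=O_P(1)$.

With probability tending to 1, equation (3) gives $f_k(\lambda_j)\geqslant\frac14$ for all $j>1$ and $k\geqslant1$. Since $\ell_0=|z_1|^2$, lemma 3 then gives $\rho_{\rm PLS}\geqslant cn$. Thus PCR is consistent in sample whereas PLS is not, and theorems 1 and 2 have no converse.

Out of sample the same example has the opposite outcome. The one-factor PLS estimator is $(Y'KY/|KY|^2)X'Y$, where $Y'KY/n^2\to3$ and $|KY|^2/n^3\to3$. Its first co-ordinate tends to 1, and the others contribute $O_P(1/n)$ to $(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$. So PLS is consistent. The first co-ordinate of PCR is $\sum_{j\leqslant l}\mu_jy_j/\lambda_j$, which is 0 for $l=0$ and tends to $\frac23$ uniformly in $l\geqslant1$. Hence the restriction on $p$ in corollary 3 cannot simply be dropped.

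This attenuation of PCR by many weak variables was studied by Zhao (2026). For our choice of $\sigma$, PLS cancels it by expanding the leading coefficient, since $f_1(\lambda_1)\to\frac32$.

## 5. Discussion

The oscillating shrinkage function does allow PLS to pass over irrelevant directions, and the gain over PCR can be unbounded. For in-sample prediction with normal errors, however, a large gain needs clustered eigenvalues, and it never extends to recovering almost all of a signal which PCR cannot recover. When $\sigma$ is known, Mallows's $C_p$ attains $\rho_{\rm PCR}$ up to a constant factor and an additive multiple of $\sigma^2$ (Kneip, 1994), so the benchmark is attainable from the data.

Our constants have not been optimized, and the theorems concern orders of magnitude. They leave room for moderate gains in particular applications, and they do not affect the economy of PLS in the number of factors. We have not treated non-normal errors or estimation of $\beta$ itself. The second example also leaves open when the expansions of PLS improve out-of-sample prediction with $p$ much larger than $n$.
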